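# Fresh Panels: A Validity Proof for the AltRA-Test Without Bootstrap Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The AltRA-Test of Omar et al. (2026) uses a percentile bootstrap to decide whether a large language model (LLM) may stand in for a human annotator. Its authors show that the test is consistent and has asymptotic level $\alpha$, and they identify its exact limiting coverage. Their proof rests on a conditional central limit theorem, a bootstrap delta method, and two successive approximations of a quantile. We prove the same theorem, under the same assumptions, without these tools. Because an annotation panel has finitely many possible values, each bootstrap panel can be coupled with a fresh panel from the population so that the two rarely differ. One variance bound then splits every replicate into a shift common to all replicates, an independent repetition of the experiment, and a negligible error. Counting the replicates below a threshold finishes the proof. The only central limit theorem needed is the classical one for bounded i.i.d. real variables.

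## 1 Introduction

Labels produced by LLMs are cheap, but most annotation tasks have no ground truth against which to check them. The decision to use them therefore rests on a statistical comparison with human labels. Calderon et al. (2025) gave such a test for data in which the same people annotate many items. The AltRA-Test (Omar et al., 2026) drops that requirement. It resamples both the items and the annotations within each item, and measures how much agreement is lost when the model takes one seat on a human panel.

The guarantee for this procedure is Theorem 1 of Omar et al. (2026, Appendix C.3). Its proof first derives a normal limit for an auxiliary estimator. It then derives a second normal limit, conditional on the data, by expanding a bootstrap replicate around that estimator with an estimated influence function. Finally, it passes from the conditional law to its quantile, and from that quantile to the Monte Carlo quantile that the test computes. The last three steps appeal to standard bootstrap theory, and a reader who wants to check them must work with random distributions that converge in probability.

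In this work, we replace that chain by two inequalities. The first compares a bootstrap sample with a sample of *fresh panels*, drawn from the population independently of the data. The second compares the number of replicates below a threshold with a binomial count. Both are proved in a few lines. Beyond them, we use only the scalar i.i.d. central limit theorem (CLT), Slutsky's lemma, and elementary moment inequalities. Table 1 lists what is removed.

**Table 1: What each proof needs.**

| Step | Omar et al. (2026) | This paper |
|---|---|---|
| Normal limits | A CLT for the items, and a conditional CLT for draws from a random law that changes with $N$ | The scalar CLT for a fixed law |
| Linearization | Twice, the second time at a random point | Once, at a fixed point |
| Estimated influence function | Its error must be controlled | Not used |
| Quantile | The exact conditional quantile, then its Monte Carlo approximation | One count of the actual replicates |

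## 2 Related Work

**Bootstrap validity through conditional laws.** The only earlier proof of the theorem that we know is that of Omar et al. (2026). The statement, the influence function, the ordering of the two variances, and the lower bound on the mixed-panel denominator are theirs, and we rederive what we use. Their proof follows the textbook route (van der Vaart, 1998, Chapter 23), which Kojevnikov (2026) extends to random comparison laws. Building on Hoeffding (1952), Bücher and Kojadinovic (2019) show that conditional convergence can be traded for joint convergence of the statistic and two replicates. That joint limit must still be proved in each application. We share their unconditional viewpoint and their use of a variance bound for the Monte Carlo error.

**Comparing the bootstrap with a fresh sample.** Our devices are classical. Efron (1979) justified the bootstrap on a finite sample space by treating the statistic as a smooth function of cell frequencies. Bickel and Freedman (1981) compare bootstrap and population means in the metric of Mallows (1972), and inequality (5) below is a finite-alphabet case of their argument. Austern and Syrgkanis (2020, Theorem 1) use Lindeberg's method to show that stable statistics of a bootstrap sample behave like those of a fresh sample shifted by the sampling error. These last two arguments yield distances between conditional laws. Our simplification is to keep the coupling as an identity between random variables, for all replicates at once, and to carry it through to the quantile. The general machinery for conditional laws is then unnecessary.

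## 3 Method

**Setup and notations.** An item $Z=(X,H,F)$ consists of an input $X$, a multiset $H$ of at least $k\ge3$ human labels, and a model label $F$. Labels lie in a finite set $\mathcal L$, with a symmetric disagreement function $\delta\ge0$ that vanishes on the diagonal. A panel draw $U$ picks $k$ annotations from $H$ uniformly without replacement and marks one of them uniformly. These labels form the human-only panel ($t=h$). Putting $F$ in place of the marked label gives the mixed panel ($t=m$).

Let $d_t$ be the mean of $\delta$ over the $\binom k2$ pairs in panel $t$, and let $p_t(a)$ be the fraction of its labels equal to $a$. Krippendorff's coefficient $R_t$ is defined by

$$
D_{o,t}=\mathbb E\,d_t,\quad P_t(a)=\mathbb E\,p_t(a),\quad D_{e,t}=\sum_{a,a'}P_t(a)P_t(a')\delta(a,a'),\quad R_t=1-\frac{D_{o,t}}{D_{e,t}}. \tag{1}
$$

For a fixed margin factor $\gamma$, which equals $ck_c/k$ in Omar et al. (2026), the adjusted substitution gap is

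$$
\Delta_{\mathrm{adj}}=R_m-R_h+\gamma(1-R_h).
$$

**Statistical test.** The data are $N$ items $Z_1,\dots,Z_N$. Each of $B$ replicates independently samples $N$ of them with replacement and makes a new panel draw for each sampled copy. Replicate $b$ computes $\widehat\Delta^{(b)}_{\mathrm{adj}}$ by using averages over its panels in (1), with $D_{e,t}$ multiplied by the usual correction $Nk/(Nk-1)$. A replicate with a zero denominator may be given any fixed value. Let $q_\alpha^*$ be the $\lceil\alpha B\rceil$-th smallest replicate. The test rejects $H_0:\Delta_{\mathrm{adj}}\le0$ if $q^*_\alpha>0$.

**Consistency and validity.** We will show that, up to a negligible error, $\sqrt N(\widehat\Delta^{(b)}_{\mathrm{adj}}-\Delta_{\mathrm{adj}})$ equals $S+G_b$. Here $S$ depends only on the data, and the $G_b$ are i.i.d. and independent of the data. Taking a quantile over $b$ leaves $S$ in place and turns the $G_b$ into a constant. All the guarantees follow from this description.

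## 4 Theoretical Guarantees

Throughout this section, the items are i.i.d. from a fixed population with $D_{e,h}>0$. The model, the prompt, $\mathcal L$, $\delta$, $k$, and $\gamma$ are fixed and do not depend on the data. Limits are taken as $N\to\infty$. The symbols $o_p$, $O_p$, and $\Rightarrow$ refer to the joint law of the items and the bootstrap.

### 4.1 Population Quantities

Record the outcome of $(Z,U)$ as the $k$ human labels, with the marked one first, followed by $F$. There are $K=|\mathcal L|^{k+1}$ possible outcomes. Encode the outcome as a standard basis vector $W\in\mathbb R^K$, so that $\mu=\mathbb EW$ is its distribution.

Any function of the outcome is linear in $W$. Hence, if the outcome is given a distribution $\nu$, the quantities $D_{o,t}(\nu)$ and $D_{e,t}(\nu)$ in (1) are polynomials in $\nu$. Define the rational function

$$
g(\nu)=(1+\gamma)\frac{D_{o,h}(\nu)}{D_{e,h}(\nu)}-\frac{D_{o,m}(\nu)}{D_{e,m}(\nu)}.
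$$

Let $\mu_b^*$ be the vector of outcome frequencies in replicate $b$. Whenever the denominators are nonzero,

$$
\Delta_{\mathrm{adj}}=g(\mu),\qquad \widehat\Delta^{(b)}_{\mathrm{adj}}=\Bigl(1-\frac1{Nk}\Bigr)g(\mu_b^*). \tag{2}
$$

The mark is uniform, so in the population $P_m(a)\ge(1-1/k)P_h(a)$, and thus $D_{e,m}\ge(1-1/k)^2D_{e,h}>0$. Therefore $g$ is differentiable at $\mu$. Put

$$
\ell=\nabla g(\mu)\cdot(W-\mu),\qquad \bar\ell(Z)=\mathbb E[\ell\mid Z],\qquad \sigma^2=\mathbb E\,\bar\ell^{\,2},\qquad \tau^2=\mathbb E\,\ell^2 .
$$

Both $\ell$ and $\bar\ell$ are bounded and centered, and Jensen's inequality gives $\sigma\le\tau$. These are the variances of Omar et al. (2026), since the quotient rule recovers their formula $\ell=\ell_m-(1+\gamma)\ell_h$, where

$$
\ell_t=-\frac{d_t-D_{o,t}}{D_{e,t}}+\frac{2D_{o,t}}{D_{e,t}^2}\sum_{a,a'}P_t(a')\delta(a,a')\bigl[p_t(a)-P_t(a)\bigr].
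$$

### 4.2 Coupling with Fresh Panels

Given the items, the $NB$ bootstrap outcomes are independent draws from

$$
\widehat\mu=\frac1N\sum_{i=1}^N\mathbb E[W\mid Z=Z_i].
$$

We may therefore generate them as follows without changing the law of the test. For a probability vector $\nu$, set $s_r(\nu)=\nu_1+\dots+\nu_r$, with $s_0=0$. Let $w(\nu,v)$ be the $r$-th basis vector when $s_{r-1}(\nu)\le v<s_r(\nu)$. Take i.i.d. uniform variables $V_{bj}$ on $[0,1)$, independent of the items, and define

$$
W^*_{bj}=w(\widehat\mu,V_{bj}),\qquad W^\circ_{bj}=w(\mu,V_{bj}),\qquad 1\le b\le B,\ 1\le j\le N.
$$

The $W^*_{bj}$ are the bootstrap outcomes, and their average over $j$ is $\mu_b^*$. The $W^\circ_{bj}$ are the fresh panels, and we call their average $\mu_b^\circ$. Set

$$
S=\sqrt N\,\nabla g(\mu)\cdot(\widehat\mu-\mu),\qquad G_b=\sqrt N\,\nabla g(\mu)\cdot(\mu^\circ_b-\mu).
$$

Then $S=N^{-1/2}\sum_i\bar\ell(Z_i)$. The $G_b$ are i.i.d., and each is $N^{-1/2}$ times a sum of $N$ independent copies of $\ell$. By the classical CLT,

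$$
S\Rightarrow\mathcal N(0,\sigma^2),\qquad G_1\Rightarrow\mathcal N(0,\tau^2). \tag{3}
$$

**Lemma 1 (A replicate is a shifted fresh experiment).** *Define $e_b$ by*

$$
\sqrt N\bigl(\widehat\Delta^{(b)}_{\mathrm{adj}}-\Delta_{\mathrm{adj}}\bigr)=S+G_b+e_b. \tag{4}
$$

*Then $e_1\xrightarrow{p}0$.*

*Proof.* We omit the index $b=1$. The vectors $W_j^*$ and $W_j^\circ$ differ only if $V_j$ falls between $s_r(\widehat\mu)$ and $s_r(\mu)$ for some $r$. Each $s_r(\widehat\mu)$ is an average of $N$ i.i.d. variables in $[0,1]$ with mean $s_r(\mu)$, so its variance is at most $1/(4N)$. Hence

$$
\mathbb P\{W_j^*\ne W_j^\circ\}\le\sum_{r=1}^K\mathbb E\,|s_r(\widehat\mu)-s_r(\mu)|\le\frac K{2\sqrt N}.
$$

Given the items, the differences $W_j^*-W_j^\circ$ are i.i.d. with mean $\widehat\mu-\mu$, and each nonzero difference has squared norm $2$. Adding their conditional variances and taking expectations gives

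$$
N\,\mathbb E\bigl\|(\mu^*-\mu^\circ)-(\widehat\mu-\mu)\bigr\|^2\le2\,\mathbb P\{W_1^*\ne W_1^\circ\}\le\frac K{\sqrt N}. \tag{5}
$$

Thus

$$
\mu^*-\mu=(\widehat\mu-\mu)+(\mu^\circ-\mu)+o_p(N^{-1/2}).
$$

The first two terms on the right are averages of $N$ bounded, centered i.i.d. vectors, so they are $O_p(N^{-1/2})$ by Chebyshev's inequality. In particular, (2) applies with probability tending to one, and differentiability of $g$ at $\mu$ gives

$$
\sqrt N\bigl(g(\mu^*)-g(\mu)\bigr)=S+G_1+o_p(1).
$$

The correction factor in (2) changes the left side by $-g(\mu^*)/(k\sqrt N)=o_p(1)$. ∎

Equation (4) also explains why there are two variances. The shift $S$ averages over all panels of each observed item and has variance $\sigma^2$. A fresh experiment sees one panel per item and has variance $\tau^2$.

### 4.3 Consistency and Asymptotic Level $\alpha$

**Theorem 1 (Consistency and asymptotic level; Omar et al., 2026).** *In the setting of this section, suppose that $\sigma>0$, that $\alpha\in(0,1/2)$ is fixed, and that $B=B_N\to\infty$ at any rate. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. Then*

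$$
q^*_\alpha\xrightarrow{p}\Delta_{\mathrm{adj}},\qquad \mathbb P\{\Delta_{\mathrm{adj}}\ge q^*_\alpha\}\longrightarrow\Phi\Bigl(-z_\alpha\frac\tau\sigma\Bigr)\ge1-\alpha .
$$

*The pass probability $\mathbb P\{q_\alpha^*>0\}$ has limit superior at most $\alpha$ if $\Delta_{\mathrm{adj}}\le0$. It tends to $0$ if $\Delta_{\mathrm{adj}}<0$, and to $1$ if $\Delta_{\mathrm{adj}}>0$.*

*Proof.* Fix $x\in\mathbb R$ and consider the fraction

$$
C(x)=\frac1B\sum_{b=1}^B\mathbf 1\{G_b+e_b\le x\}.
$$

Deleting $e_b$ changes the $b$-th indicator only if $|G_b-x|\le|e_b|$, and by symmetry this event has the same probability for every $b$. Once all the $e_b$ are deleted, the sum is binomial, with variance at most $B/4$. Therefore

$$
\mathbb E\,\bigl|C(x)-\mathbb P\{G_1\le x\}\bigr|\le\mathbb P\{|G_1-x|\le|e_1|\}+\frac1{2\sqrt B}. \tag{6}
$$

For any $\eta>0$, the probability on the right is at most $\mathbb P\{|G_1-x|\le\eta\}+\mathbb P\{|e_1|>\eta\}$. By (3) and Lemma 1, its limit superior is at most $\eta/\tau$, where $\tau\ge\sigma>0$. The right side of (6) thus tends to zero, and $C(x)\xrightarrow{p}\Phi(x/\tau)$.

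By (4) and the definition of $q_\alpha^*$,

$$
\sqrt N(q^*_\alpha-\Delta_{\mathrm{adj}})-S\le x\quad\Longleftrightarrow\quad C(x)\ge\alpha . \tag{7}
$$

The probability of this event tends to $1$ for $x>\tau z_\alpha$ and to $0$ for $x<\tau z_\alpha$. Together with (3) and Slutsky's lemma, this gives

$$
\sqrt N(q^*_\alpha-\Delta_{\mathrm{adj}})=S+\tau z_\alpha+o_p(1)\ \Rightarrow\ \mathcal N(\tau z_\alpha,\sigma^2).
$$

Hence $q_\alpha^*\xrightarrow{p}\Delta_{\mathrm{adj}}$, which settles the pass probability when $\Delta_{\mathrm{adj}}\ne0$. Evaluating the limiting distribution function at zero gives $\mathbb P\{q^*_\alpha\le\Delta_{\mathrm{adj}}\}\to\Phi(-z_\alpha\tau/\sigma)$. This is at least $1-\alpha$ because $z_\alpha<0$ and $\tau\ge\sigma$. Finally, if $\Delta_{\mathrm{adj}}\le0$, then $\mathbb P\{q_\alpha^*>0\}\le\mathbb P\{q_\alpha^*>\Delta_{\mathrm{adj}}\}$, and the latter has limit at most $\alpha$. ∎

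The convention for the empirical quantile does not matter. For the $r$-th smallest replicate with $r/B\to\alpha$, replace $\alpha$ by $r/B$ on the right of (7). An interpolated quantile lies between two such order statistics and so has the same expansion.

## 5 Conclusion

The guarantees of the AltRA-Test follow from the coupling bound (5), one first-order expansion, and the counting bound (6). The proof recovers the full theorem of Omar et al. (2026), including the exact limiting coverage, with no condition on how fast the number of replicates grows. It uses Krippendorff's coefficient only through (2) and the differentiability of $g$ at $\mu$. It therefore applies equally to other agreement scores that are differentiable functions of the panel frequencies, such as Fleiss' $\kappa$ and percent agreement.
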